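# CUT INSIDE THE NOISE: BAYES-OPTIMAL SPECTRAL RECOMMENDATION FROM WEAK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed-rank random-matrix theory advises a spectral recommender to discard every singular direction below the noise edge. CalibCF estimates that edge, yet on all five of its benchmarks validation selects a cutoff at 0.7–0.9 times the estimate. We prove that cutting inside the noise is correct when preferences are spread over weak factors. We study a sparse, degree-corrected interaction graph with a possibly growing number of binary latent factors, each below the spectral detection threshold. An explicit combination of filters on the regularized normalized graph asymptotically equals the posterior mean of the unobserved preferences. No algorithm improves on it to leading order, whereas low-rank embedding scores obtain a vanishing fraction of its gain. These results hold for every mean degree $1\ll d\ll n$. For equal base rates, we also compute the efficiency of a general spectral filter as a squared correlation under the semicircle law. The optimal hard cutoff then always lies between $1/\sqrt2$ and $1$ times the noise edge, and efficiency tends to zero as the cutoff approaches the edge.

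## 1 INTRODUCTION

Closed-form filters on the user–item graph often recommend as well as trained embedding models (Steck, 2019; Shen et al., 2021). The usual account of their success is that large singular values carry preferences and the remaining bulk is noise. CalibCF (Anonymous, 2027) makes this account measurable: it estimates the upper edge $b$ of the bulk and cuts the spectrum at $\kappa b$.

Its measurements do not fit the account. The selected multipliers are 0.9, 0.85, 0.9, 0.7 and 0.9, and moving from $\kappa=0.9$ to $\kappa=1$ lowers accuracy on every benchmark (Anonymous, 2027, Tables 9 and 15). The filter keeps up to 1,869 directions and beats trained 64-dimensional embeddings. Fixed-rank denoising theory points the other way. For square matrices the optimal hard threshold is $\kappa=2/\sqrt3$, and thresholds inside the bulk have infinite asymptotic loss (Gavish & Donoho, 2014). *What do directions inside the noise know about a user, and could another algorithm extract more?*

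We answer both questions for factors below the detection threshold, which the fixed-rank account treats as lost. **Every weak factor perturbs the whole bulk, and these perturbations add coherently.** The best estimate of one factor is a resolvent of the graph, and it would not improve even if all other factors were revealed. Factors of equal strength share the same resolvent. One filter therefore estimates their sum optimally without identifying any of them.

We make three contributions:

- **Optimality among all algorithms.** The posterior mean of unobserved preferences is asymptotically an explicit spectral score built from the regularized degree normalization (Theorem 1). The number of factors may be large enough for preferences to vary by constant factors.
- **A separation from embeddings.** Unless it concentrates on observed pairs, a score of rank $K$ attains at most an $O(K/n)+o(1)$ fraction of the optimal gain. This holds although the true log-preference matrix has rank $o(n)$ (Theorem 2).
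- **The location of the cut.** For equal base rates we derive the exact efficiency of a spectral filter, and a universal window inside the bulk that contains the optimal cutoff (Theorems 3 and 4).

## 2 RELATED WORK

**Spectral recommendation and link prediction.** EASE (Steck, 2019) and GF-CF (Shen et al., 2021) are high-rank closed-form recommenders. CalibCF proves consistency of its edge estimate for fixed rank, vanishing relative preferences and degree much larger than $\log n$, and it selects $\kappa$ empirically. Sarkar et al. (2010) justify path-counting heuristics in latent-space models. These works do not establish optimality among all predictors. Our model is a bipartite, degree-corrected relative of the multiplicative attribute graph (Kim & Leskovec, 2012).

**Random-matrix denoising.** A factor creates an outlier only above a sharp threshold (Baik et al., 2005). Fixed-rank optimal methods work with such outliers (Gavish & Donoho, 2017; Zhang & Mondelli, 2024). When the rank is proportional to the dimension, rotationally invariant estimators reweight the bulk (Bun et al., 2016); see He et al. (2026) for non-Gaussian noise. In that regime Romanov & Gavish (2018) move the shrinkage threshold inward, by a factor that tends to one as the rank fraction vanishes. Our rank fraction does vanish, yet the optimal cutoff stays a fixed distance inside the bulk. The tasks differ: recommendation scores only unobserved entries and ignores the overall scale.

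**Paths, resolvents and information bounds.** Self-avoiding path statistics come from community detection (Massoulié, 2014; Hopkins & Steurer, 2017). Chin et al. (2025) show that path counts can succeed below the Kesten–Stigum threshold when communities are numerous. Our resolvent is a large-degree form of the inverse Bethe Hessian (Saade et al., 2014), which Dall'Amico et al. (2021) relate to regularized normalization. Recent work on that operator concerns its outliers (Dong & McKenzie, 2026). The relation between paths and Chebyshev polynomials is classical (Feldheim & Sodin, 2010).

The closest precedent for Theorem 1 is the resolvent approximation to the covariance of the high-temperature Sherrington–Kirkpatrick model (El Alaoui & Gaitonde, 2024; Brennecke et al., 2024), which has one spin per vertex and dense Gaussian couplings. Our converse uses the information-percolation argument of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). The new step is to show that, applied one factor at a time, this bound is attained simultaneously for a growing number of factors by a filter that knows none of them.

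## 3 THE OPTIMAL FILTER

**Problem setting.** There are $m$ users and $n$ items. Every vertex $v$ has hidden signs $x_{v1},\dots,x_{vr}$, all independent and uniform. Given the signs, independent counts are drawn, and the graph records which are positive:

$$W_{ui}=\prod_{k=1}^r(1+\epsilon_kx_{uk}x_{ik}),\qquad N_{ui}\sim\operatorname{Poisson}(p_{ui}W_{ui}),\qquad R_{ui}=\mathbf 1\{N_{ui}>0\}.\tag{1}$$

The base rates are $p_{ui}=d\,a_ua_i$, with deterministic propensities normalized by $\sum_ua_u^2=\sum_ia_i^2=1$. This is matrix factorization with an exponential link: the log-intensity is a user bias plus an item bias plus $\sum_k\operatorname{artanh}(\epsilon_k)x_{uk}x_{ik}$. The target is the *lift* $W_{ui}$, the personal preference beyond activity and popularity.

The strength of factor $k$ is $q_k=d\epsilon_k^2$, where $\epsilon_k>0$. The spectral detection threshold is $q_k=1$. Put $\mu_j=\sum_kq_k^j$. Throughout, $n\to\infty$ and the following hold for a fixed $\delta>0$.

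- **(A1) Sparse graph.** $d\to\infty$, $d/n\to0$, and both $m/n$ and every $\sqrt n\,a_v$ lie in $[\delta,1/\delta]$.
- **(A2) Weak factors.** $1\le r\le d/\delta$, every $q_k\le1-\delta$, and $\mu_2\ge\delta r$.

Expected degrees are of order $d$, which may grow arbitrarily slowly. When $r\asymp d$, the variance of $\log W_{ui}$ is of order one.

### 3.1 MEASURING A RECOMMENDER

A score is a square-integrable $m\times n$ matrix $T$ computed from $R$ and the model parameters. Let $T^\circ$ be $T$ with the observed entries, those with $R_{ui}=1$, set to zero. For random matrices write $\langle T,T'\rangle=\mathbb E\operatorname{tr}T^\top T'$ and $\|T\|^2=\langle T,T\rangle$. Define the Bayes score and the efficiency of $T$ by

$$B_{ui}=\mathbb E[W_{ui}\mid R]-1,\qquad\operatorname{eff}(T)=\frac{\langle T^\circ,B^\circ\rangle^2}{\|T^\circ\|^2\|B^\circ\|^2}\in[0,1].\tag{2}$$

Compared with predicting $W\equiv1$, the Bayes score reduces squared error on unobserved pairs by $\|B^\circ\|^2$. The best multiple of $T$ achieves the fraction $\operatorname{eff}(T)$ of that reduction.

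We also use the pairwise ranking gain

$$\operatorname{Gain}(T)=\mathbb E\sum_u\ \sum_{i,i':\,R_{ui}=R_{ui'}=0}(W_{ui}-W_{ui'})\operatorname{sgn}(T_{ui}-T_{ui'}).$$

For equal base rates, it is proportional to the expected number of correct minus incorrect comparisons between fresh interactions and unobserved items. This is the count underlying AUC.

### 3.2 FROM THE GRAPH TO SCORES

For a matrix with singular triples $(u_j,\sigma_j,v_j)$, applying a function $g$ means forming $\sum_jg(\sigma_j)u_jv_j^\top$.

**Algorithm 1.** Input: graph $R$, coefficients $\epsilon_k$, cap $y_0<1$.

1. For each $k$, set $\tau_k=\epsilon_k^{-2}$. Let $F_k$ and $F_k'$ be the user and item diagonal matrices with entries $(\text{observed degree}+\tau_k)^{-1/2}$.
2. Form $L_k=F_kRF_k'$.
3. With $g(y)=\bar y/(1-\bar y^2)$ and $\bar y=\min(y,y_0)$, set $G_k=\tau_kF_k\,g(\sqrt{\tau_k}L_k)\,F_k'$.
4. Return $\hat B=\sum_k\epsilon_kG_k$.

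When all strengths agree, this is a single spectral filter followed by a degree readout, which is the architecture of CalibCF. The response $g$ is positive throughout the bulk.

## 4 UNDERSTANDING THE SIGNAL BELOW THE EDGE

We first compare the filter with arbitrary algorithms and then with low-rank ones. All proofs are in Appendix A.

**The filter computes the posterior mean.**

**Theorem 1 (Bayes optimality).** *Under (A1) and (A2), there is $y_0=y_0(\delta)<1$ such that*

$$\|(\hat B-B)^\circ\|=o(\|B^\circ\|),\qquad\|B^\circ\|^2=(1+o(1))\,\frac{(\sum_ua_u)(\sum_ia_i)}{d}\sum_{j\ge2}\mu_j^2 .$$

*In particular, $\operatorname{eff}(\hat B)\to1$. If also $d\ge n^{1/3}$, then $\operatorname{Gain}(\hat B)/\sup_T\operatorname{Gain}(T)\to1$.*

The predictable lift has root-mean-square size of order $r/\sqrt{dn}$ per pair. It grows linearly in $r$ because the factors add coherently. For $r\asymp d$, it is of the order of the square root of the graph's density. Thus the signal per pair is asymptotically small, and the approximation error is negligible relative to it.

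The proof reveals all factors but one and bounds the information about the remaining factor by a percolation probability. A sum over paths attains the bound without the revealed information. We then show that products of factors contribute negligibly, and identify the path sum with $G_k$.

**Low-rank scores miss the signal.**

**Theorem 2 (Rank is necessary).** *Under (A1) and (A2), every score of rank at most $K$ satisfies*

$$\operatorname{eff}(T)\le\Big(C\frac Kn+o(1)\Big)\frac{\|T\|^2}{\|T^\circ\|^2},$$

*where $C=C(\delta)$ and the $o(1)$ is uniform in $T$ and $K$.*

The last ratio is bounded whenever the mean squared score on observed pairs is at most $O(n/d)$ times that on unobserved pairs. Subject to this condition, inner products of $o(n)$-dimensional embeddings have vanishing efficiency, however they are trained. This includes embeddings of the true dimension $r$.

## 5 WHERE TO CUT

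We now ask how efficient a given filter is, where its cutoff should lie, and whether the data determine that location. Theorems 3 and 4 assume equal base rates, $p_{ui}=p$.

### 5.1 THE EFFICIENCY OF A FILTER

Let $L$ be $R$ normalized by observed degrees as in Algorithm 1, with any deterministic user and item regularizers $\tau,\tau'\asymp d$. Put $\beta=\min(m,n)/\max(m,n)$. The edge of the bulk of $L$, and a coordinate mapping that bulk to $[-1,1]$, are

$$b=\frac{\sqrt{pm}+\sqrt{pn}}{\sqrt{(pn+\tau)(pm+\tau')}},\qquad z(\sigma)=\frac{(1+\sqrt\beta)^2(\sigma/b)^2-1-\beta}{2\sqrt\beta}.$$

For a function $h$, let $T_h$ be the score that replaces each singular value $\sigma$ of $L$ by $\sigma h(z(\sigma))$. Let $Z$ have the semicircle density $\frac2\pi\sqrt{1-z^2}$, and set

$$h_*(z)=\sum_k\frac{q_k}{1-2q_kz+q_k^2}=\sum_{j\ge1}\mu_jU_{j-1}(z),\qquad|z|\le1,\tag{3}$$

where $U_j$ are the Chebyshev polynomials of the second kind.

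**Theorem 3 (Efficiency formula).** *Assume (A1), (A2) and equal base rates. Let $h$ be fixed, bounded, measurable and almost everywhere continuous, with $\operatorname{Var}h(Z)>0$. Then*

$$\operatorname{eff}(T_h)=\operatorname{Corr}^2\big(h(Z),h_*(Z)\big)+o(1).$$

The mean of $h$ drops out because a constant $h$ returns a multiple of $L$, which vanishes on unobserved pairs. The formula depends on the model only through the empirical distribution of the strengths. It does not otherwise involve the size, the density or the number of factors. Graphs with the same shape and strength distribution therefore share their optimal multiplier.

### 5.2 THE CUTOFF LIES INSIDE THE NOISE

For a family of filters with cutoff $\kappa b$ inside the bulk, let $\mathcal E(\kappa)$ be the squared correlation in Theorem 3.

**Theorem 4 (Cutoff window).** *For both families below, $\mathcal E(\kappa)\to0$ as $\kappa\uparrow1$.*

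*(a) For truncated SVD, every maximizer of $\mathcal E$ lies in $[\kappa_\beta,1)$, where*

$$\kappa_\beta=\frac{\sqrt{1+\beta}}{1+\sqrt\beta}\ge\frac1{\sqrt2}.$$

*(b) For the CalibCF response $\sqrt{(\sigma^2-\kappa^2b^2)_+}$ at $\beta=1$, every maximizer lies in $[\kappa_0,1)$ for an absolute constant $\kappa_0\in(0.60,0.64)$.*

*Both lower endpoints are sharp: the maximizers of $\mathcal E$ converge to them as $\max_kq_k\to0$.*

For example, take $\beta=1$ and all $q_k=1/2$. Evaluating Eq. (9) below for the CalibCF response gives:

| Multiplier $\kappa$ | 0.80 | 0.85 | 0.90 | 0.99 |
|---|---|---|---|---|
| Efficiency $\mathcal E(\kappa)$ | 0.82 | 0.83 | 0.77 | 0.09 |

At $\kappa=0.85$, the filter keeps 6.8% of the spectrum and attains 83% of the gain available to any algorithm.

### 5.3 THE DATA DETERMINE THE CUT

The efficiency curve depends only on $\mu_2,\mu_3,\dots$, which decay geometrically. These power sums can be estimated by signed cycle counts, as used for testing by Banerjee (2018). Let $S_\ell(u,i)$ be the sum of $\prod_{e\in\gamma}(N_e-p_e)$ over self-avoiding paths $\gamma$ of length $\ell$ from $u$ to $i$ in the complete bipartite graph.

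**Proposition 5 (Label-free calibration).** *Assume (A1), (A2) and $r\to\infty$. For each fixed $j\ge2$, the statistic $\hat\mu_j=d^{-j}\sum_{u,i}S_1(u,i)S_{2j-1}(u,i)$ satisfies $\hat\mu_j/\mu_j\to1$ in probability.*

This statistic uses the counts and the base rates, and needs no held-out interactions.

## 6 CONCLUSION

When preferences are spread over weak factors, spectral filtering is asymptotically Bayes-optimal, and the information it uses lies inside the noise bulk. This gives one mechanism for three observations in CalibCF: multipliers below one, large retained ranks, and an advantage over trained embeddings.

The theorems concern binary factors, bounded propensity ratios and growing degree. Real benchmarks also contain strong factors and heavy-tailed degrees, so the agreement with their multipliers is suggestive only. Optimality in that wider setting, and for top-20 metrics, remains open.

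## A PROOFS

Constants $C,c_0>0$ depend only on $\delta$ and on any fixed path lengths or moment orders. Errors are uniform in $k,u,i$. For scalar random variables, $\|\cdot\|_2$ is the $L^2$ norm. For $e=ui$, put $\xi_{ek}=x_{uk}x_{ik}$ and $A_e=N_e-p_e$. Set $s=r/\sqrt{dn}$.

We use $p_e\asymp d/n$, $\epsilon_k\le d^{-1/2}$, $r\le Cd$, and two elementary facts.

- **(F1)** Over the edges of a forest, the pairs $((\xi_{ek})_k,N_e)$ are independent.
- **(F2)** $\mathbb EW_e=1$, and $\log W_e$ is a Rademacher sum of variance $O(r/d)$ plus a constant of size $O(r/d)$. Hence every fixed moment of $W_e$ is bounded, and $\mathbb E(W_e-1)^4\le C(r/d)^2$. The same holds for subproducts of $W_e$.

In particular, $\mathbb EA_e=0$ and $\mathbb EA_e^2=(1+o(1))p_e$.

### A.1 MOMENTS OF PATH SUMS

**Lemma 1.** *Let $H$ be a connected subgraph of the complete bipartite graph, with $v$ vertices and cycle rank $c=|E(H)|-v+1$. Give its edges multiplicities $t_e\ge1$ with fixed sum $t$. If $t_e=1$, let $\phi_e=A_e$. Otherwise, let $\phi_e$ be a polynomial in $N_e$ of degree at most $t_e$, with bounded coefficients and constant term $O(p_e)$.*

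*(a) $|\mathbb E\prod_e\phi_e|\le Cn^{1-v}d^{t/2}(r/n)^c$.*

*(b) If $H$, with its multiplicities, is the union of four self-avoiding paths from $u$ to $i$, and $c\ge1$, then $|\mathbb E\prod_e\phi_e|\le Cn^{-v}d^{t/2}$.*

*Proof.* Condition on the signs. An edge with $t_e=1$ contributes $p_e(W_e-1)$. Every other edge contributes $p_e$ times a polynomial in $W_e$ with bounded coefficients. For a fixed integer $l\ge0$,

$$W_e^l=(\mathbb EW_e^l)\prod_k(1+\epsilon_{k,l}\xi_{ek}),\qquad0\le\epsilon_{k,l}=\tanh(l\operatorname{artanh}\epsilon_k)\le l\epsilon_k.$$

Expand the products and average the signs. The surviving terms are indexed by families $(E_1,\dots,E_r)$ of edge sets, each with all degrees even, that together cover every edge with $t_e=1$. Such a family has weight at most $C(d/n)^{|E(H)|}\prod_k(C/\sqrt d)^{|E_k|}$.

From each family, select a minimal subfamily covering those edges, and let $j$ be its size. Each selected set has an edge that belongs to no other selected set. The selected sets are therefore linearly independent in the binary cycle space, so $j\le c$. There are at most $Cr^j$ choices of these sets and their indices. A nonempty even set has at least four edges, so summing over the unselected sets costs at most $(1+Cd^{-2})^r\le C$.

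Let $f_e$ count the selected sets that contain $e$. The expectation is now bounded by a bounded number of terms of the form

$$Cn^{1-v-c}\,r^j\,d^{\,t/2-\frac12\sum_e(t_e+f_e-2)}.\tag{4}$$

Every summand $t_e+f_e-2$ is nonnegative, which proves (a).

For (b), Eq. (4) suffices if $j\le c-1$. If $j=c$, the selected sets form a basis of the cycle space. Let $l$ be the degree of $u$ in $H$. Since $H-u$ is connected, restricting the cycle space to the edges at $u$ gives a space of dimension $l-1$. At least $l-1$ selected sets thus contain two or more edges at $u$. The multiplicities at $u$ sum to four, so

$$\sum_{e\ni u}(t_e+f_e-2)\ge4+2(l-1)-2l=2.$$

Eq. (4) gains a factor $1/d\le C/r$, and (b) follows. □

Define the path sum $\mathcal S_\ell(v,w)$ as in Section 5.3 for any two of the $m+n$ vertices, with $\mathcal S_0=I$. For odd $\ell$, its user–item block is $S_\ell$. Let $\mathcal D$ be diagonal with $\mathcal D_v=\sum_wp_{vw}$, where $p_{vw}=0$ for vertices on the same side.

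**Lemma 2.** *In (a) and (b), let $\ell,\ell'$ be fixed and odd, and evaluate all path sums at $(u,i)$.*

*(a) $\mathbb E[\xi_{ui,k}S_\ell]=(1+o(1))\epsilon_k^\ell d^\ell a_ua_i$ and $\mathbb E[S_\ell S_{\ell'}]=(\mathbf 1_{\ell=\ell'}+o(1))d^{(\ell+\ell')/2}a_ua_i$.*

*(b) For $\ell\ge3$, $\mathbb ES_\ell^4\le C(d^\ell/n+d^{2\ell}/n^2)$ and $\mathbb E[R_{ui}S_\ell^2]=o(d^\ell/n)$.*

*(c) For all fixed $\ell,j\ge1$, $\|\mathcal S_\ell\|^2\le(m+n+o(n))d^\ell$ and $\mathbb E\operatorname{tr}\mathcal S_\ell^{2j}\le Cnd^{j\ell}$. Moreover,*

$$\|\mathcal S_1\mathcal S_\ell-\mathcal S_{\ell+1}-\mathcal D\mathcal S_{\ell-1}\|^2=o(nd^{\ell+1}).\tag{5}$$

*Proof.* (a) Summing $\prod p_e$ over all walks of length $\ell$ from $u$ to $i$ gives $d^\ell a_ua_i$. Walks with a repeated vertex contribute a fraction $O(1/n)$. Along a path, $\xi_{ui,k}=\prod_e\xi_{ek}$ and $\mathbb E[\xi_{ek}A_e]=\epsilon_kp_e$, so (F1) gives the first claim.

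Identical paths give the main term of the second claim. Two distinct paths with the same endpoints form a graph with a cycle. Each shape has $O(n^{v-2})$ embeddings, so by Lemma 1(a) these pairs contribute $O(d^{(\ell+\ell')/2}r/n^2)$.

(b) Four identical paths contribute $O(d^\ell/n)$, and Lemma 1(b) bounds all other quadruples. For large $n$, $R_{ui}\le4S_1^2$. Applying Lemma 1(b) to lengths $1,1,\ell,\ell$ gives $\mathbb E[S_1^2S_\ell^2]\le Cd^{\ell+1}/n^2$.

(c) The first bound follows as in (a), because the matrix $(p_{vw})$ has operator norm $d$. The trace bound follows from Lemma 1(a).

For Eq. (5), the entry $(\mathcal S_1\mathcal S_\ell)(v,w)$ sums over walks $v,v_0,\dots,v_\ell=w$ with $v_0,\dots,v_\ell$ distinct. Walks that never revisit $v$ give $\mathcal S_{\ell+1}$. Walks with $v=v_j$ for some $j\ge2$ contain a cycle, so their sum has squared norm $O(rd^{\ell+1})$ by Lemma 1(a). Walks with $v=v_1$ give

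$$\sum_{\gamma:v\to w,\ |\gamma|=\ell-1}\ \prod_{e\in\gamma}A_e\sum_{v_0\notin\gamma}A_{vv_0}^2 .$$

Split $A_{vv_0}^2$ into its mean and its centered part. The means sum to $\mathcal D_v+o(d)$. By Lemma 1(a), they give $\mathcal D\mathcal S_{\ell-1}$ with an admissible error.

In the squared norm of the centered part, graphs with a cycle contribute $O(rd^{\ell+1})$. On a tree the two paths coincide, and by (F1) the expectation vanishes unless the two choices of $v_0$ coincide too. Trees therefore contribute $O(nd^\ell)$. □

From now on, let the odd integer $\ell_n$ tend to infinity slowly enough that the fixed-length $o(1)$ estimates used below still hold after summing over lengths up to $\ell_n$. Define

$$T_k=\sum_{\substack{3\le\ell\le\ell_n\\ \ell\text{ odd}}}\epsilon_k^\ell S_\ell,\qquad T^*=\sum_k\epsilon_kT_k=\sum_{j=2}^{(\ell_n+1)/2}\mu_jd^{-j}S_{2j-1}.\tag{6}$$

### A.2 ONE FACTOR AT A TIME

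Fix $(u,i)$ and suppress this index in Appendices A.2 and A.3. Let $N^-$ contain all counts except $N_{ui}$. Put

$$W_{<k}=\prod_{j<k}(1+\epsilon_j\xi_j),\qquad\nu_k=\mathbb E[\xi_k\mid N^-,\text{ all signs of the factors }j\ne k].$$

**Lemma 3.** *$\mathbb E(\nu_k-T_k)^2=o(1/n)$ and $\mathbb E[\nu_k^2(1+W_{<k}^4)]\le C/n$.*

*Proof.* Condition on the other factors. Each $N_e$ is then Poisson with mean $\lambda_e(1+\epsilon_k\xi_{ek})$, where $\lambda_e=p_e\prod_{j\ne k}(1+\epsilon_j\xi_{ej})$. We give the information-percolation argument for this channel.

Let $P_\pm$ be its two output laws. For any prior $(\pi,1-\pi)$ on $\xi_{ek}$, Cauchy–Schwarz gives

$$\frac{\mathbb E\operatorname{Var}(\xi_{ek}\mid N_e)}{\operatorname{Var}\xi_{ek}}=\sum_y\frac{P_+(y)P_-(y)}{\pi P_+(y)+(1-\pi)P_-(y)}\ge\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^2=:1-\eta_e.$$

For Poisson laws,

$$\eta_e=1-\exp\big\{-\lambda_e\big(2-2\sqrt{1-\epsilon_k^2}\big)\big\}\le\lambda_e\epsilon_k^2(1+\epsilon_k^2).$$

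Now condition on the observations at all other edges. The conditional mean of $\xi_k$ given $\xi_{ek}$ is affine in $\xi_{ek}$, and $N_e$ depends on the signs only through $\xi_{ek}$. Hence, conditionally,

$$\operatorname{Var}\mathbb E[\xi_k\mid N_e]\le\eta_e\operatorname{Var}\mathbb E[\xi_k\mid\xi_{ek}].$$

The right side is attained by a channel that reveals $\xi_{ek}$ with probability $\eta_e$ and otherwise reveals nothing. Replacing the channels in this way, one at a time, cannot decrease the second moment of the posterior mean.

After all replacements, the posterior mean is $\pm1$ if revealed edges connect $u$ to $i$, and zero otherwise. A union bound over self-avoiding paths gives

$$\mathbb E[\nu_k^2\mid\text{other factors}]\le\sum_{\gamma:u\to i,\ |\gamma|\ge3}\ \prod_{e\in\gamma}\lambda_e\epsilon_k^2(1+\epsilon_k^2).\tag{7}$$

By (F1) and $q_k\le1-\delta$,

$$\mathbb E\nu_k^2\le a_ua_i\Big(\frac{q_k^3}{1-q_k^2}+o(1)\Big).$$

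The statistic $T_k$ is a function of $N^-$, so $\mathbb E[\nu_kT_k]=\mathbb E[\xi_kT_k]$. By Lemma 2(a), both this quantity and $\mathbb ET_k^2$ equal $a_ua_i\big(q_k^3/(1-q_k^2)+o(1)\big)$. Expanding the square proves the first claim.

For the second claim, multiply Eq. (7) by $1+W_{<k}^4$ and take expectations. Along a path of length $\ell\ge3$,

$$\mathbb E\Big[\prod_{e\in\gamma}\frac{\lambda_e}{p_e}\ \Big|\ (\xi_j)_{j\ne k}\Big]=\prod_{j\ne k}(1+\epsilon_j^\ell\xi_j)\le C,$$

uniformly in $\ell$. Apply (F2) and sum the geometric series. □

### A.3 FROM FACTORS TO THE LIFT

**Lemma 4.** *$\big\|\mathbf 1\{N_{ui}=0\}\,(\mathbb E[W\mid N]-1-T^*)\big\|_2=o(s)$.*

*Proof.* Write $\mathbb E^-=\mathbb E[\,\cdot\mid N^-]$.

*Step 1 (products of factors).* Telescoping gives $W-1=\sum_k\epsilon_k\xi_kW_{<k}$. Since $W_{<k}$ does not involve factor $k$,

$$\mathbb E^-W-1=\sum_k\epsilon_k\mathbb E^-[\nu_kW_{<k}].$$

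We show that $\|\mathbb E^-[\nu_kW_{<k}]-T_k\|_2=o(n^{-1/2})$.

Lemma 2(b) gives $\mathbb ET_k^4=o(1/(nd))$. We may therefore choose $\zeta\to0$ so slowly that $\tilde T_k=T_k\mathbf 1\{|T_k|\le\zeta/\sqrt d\}$ is within $o(n^{-1/2})$ of $T_k$ in $L^2$. By Lemma 3, it is also within $o(n^{-1/2})$ of $\nu_k$.

Fix $M$ and let $\bar W=\min(W_{<k},M)$. Its martingale decomposition is $\bar W-\mathbb E\bar W=\sum_{j<k}\xi_jV_j$, where $V_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Truncation is 1-Lipschitz, so $|V_j|\le\epsilon_jW_{<j}$. Since $\mathbb E^-[\xi_jV_j]=\mathbb E^-[\nu_jV_j]$, Lemma 3 gives

$$\|\mathbb E^-\bar W-\mathbb E\bar W\|_2\le\sum_j\epsilon_j\|\nu_jW_{<j}\|_2\le C\sqrt{d/n}.$$

Now decompose

$$\begin{aligned}\mathbb E^-[\nu_kW_{<k}]-\tilde T_k={}&\mathbb E^-[\nu_k(W_{<k}-\bar W)]+\mathbb E^-[(\nu_k-\tilde T_k)\bar W]\\&+\tilde T_k(\mathbb E^-\bar W-\mathbb E\bar W)+\tilde T_k(\mathbb E\bar W-1).\end{aligned}$$

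We have $0\le W_{<k}-\bar W\le W_{<k}^2/M$. After multiplication by $\sqrt n$, the four terms thus have $L^2$ norms at most $C/M$, $M\,o(1)$, $C\zeta$ and $C/M$. Let $n\to\infty$ and then $M\to\infty$. Summing over $k$ yields $\|\mathbb E^-W-1-T^*\|_2=o(s)$.

*Step 2 (the pair is unobserved).* Put $p=p_{ui}$, $w=\mathbb E^-W$ and $Q=\mathbb E^-e^{-pW}=\mathbb P(N_{ui}=0\mid N^-)$. On $\{N_{ui}=0\}$, the posterior mean $w'$ satisfies

$$w'-w=\operatorname{Cov}(W,e^{-pW}\mid N^-)/Q\in[-w,0].$$

If $pw\le1$, Jensen's inequality gives $Q\ge1/e$, so $Q(w'-w)^2\le e\,p^2\operatorname{Var}(W\mid N^-)^2$. If $pw>1$, then $w\ge2$ for large $n$, and $Q(w'-w)^2\le w^2\le16p^2(w-1)^4$. By (F2),

$$\mathbb E[Q(w'-w)^2]\le Cp^2\,\mathbb E(W-1)^4\le Cr^2/n^2=o(s^2).\qquad\square$$

### A.4 FROM PATHS TO THE SPECTRUM

Write $X\simeq Y$ when $\|X-Y\|^2=o(n)$.

**Lemma 5.** *For some $y_0(\delta)<1$, $G_k\simeq\epsilon_kS_1+T_k$. Moreover, $T_k\simeq T_k'$ for a matrix with $\|T_k'\|_{\mathrm{op}}\le C$.*

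*Proof.* Write $\epsilon=\epsilon_k$ and $q=q_k$, and put

$$\Lambda=I+\epsilon^2\mathcal D,\qquad\mathcal M=\epsilon\Lambda^{-1/2}\mathcal S_1\Lambda^{-1/2}.$$

The diagonal entries of $\Lambda$ lie in $[1,C]$.

*Step 1 (the bulk avoids the pole).* Expand $\mathbb E\operatorname{tr}\mathcal M^{2j}$ in closed walks. Walks containing a cycle contribute $o(n)$ by Lemma 1(a). Walks on trees with fewer than $j$ edges contribute $O(n/d)$. The remaining walks traverse each of $j$ tree edges twice. With $\Sigma_{vw}=\epsilon^2p_{vw}/(\Lambda_v\Lambda_w)$, splitting at the first return bounds their contribution by $(1+o(1))\sum_v\pi_j(v)$, where

$$\pi_0=1,\qquad\pi_{j+1}(v)=\sum_{l=0}^j\pi_l(v)\,(\Sigma\pi_{j-l})(v).$$

Put $\alpha_v=\delta^2\sqrt n\,a_v/2\in[\delta^3/2,\delta/2]$ and $\Gamma_v=\Lambda_v(1+\alpha_v)$. Since $\sum_wp_{vw}a_w=da_v$,

$$\Gamma_v\big(1-(\Sigma\Gamma)_v\big)=(1+\alpha_v)(1-q\alpha_v)\ge1+\delta^4/4.$$

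Both $\Gamma$ and $\Sigma\Gamma$ are bounded. Hence some $\lambda=\lambda(\delta)>1$ satisfies $\Gamma_v\ge1+\lambda\Gamma_v(\Sigma\Gamma)_v$ for all $v$. Induction on $J$ gives $\sum_{j\le J}\lambda^j\pi_j\le\Gamma$. Therefore

$$n^{-1}\mathbb E\operatorname{tr}\mathcal M^{2j}\le C\lambda^{-j}+o(1),$$

with $C$ independent of $j$.

Fix $y_0\in(\lambda^{-1/2},1)$, and let $\bar{\mathcal M}$ be $\mathcal M$ with its eigenvalues clipped to $[-y_0,y_0]$. For $j\ge2$, $\operatorname{tr}(\mathcal M-\bar{\mathcal M})^4\le y_0^{4-2j}\operatorname{tr}\mathcal M^{2j}$. Letting $n\to\infty$ and then $j\to\infty$ gives $\mathbb E\operatorname{tr}(\mathcal M-\bar{\mathcal M})^4=o(n)$.

*Step 2 (inversion).* Let $\mathcal U=\sum_{\ell=0}^{\ell_n}\epsilon^\ell\mathcal S_\ell$. Eq. (5) telescopes to

$$(\Lambda-\epsilon\mathcal S_1)\,\mathcal U\simeq I-\epsilon^{\ell_n+1}\mathcal S_{\ell_n+1}+\epsilon^{\ell_n+2}\mathcal D\mathcal S_{\ell_n}\simeq I,$$

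where the last step uses Lemma 2(c) and $q\le1-\delta$. Thus $\mathcal U'=\Lambda^{1/2}\mathcal U\Lambda^{1/2}$ satisfies $(I-\mathcal M)\mathcal U'\simeq I$.

Step 1, the fourth-moment trace bound in Lemma 2(c), and Cauchy–Schwarz give $(\mathcal M-\bar{\mathcal M})\mathcal U'\simeq0$. Since $I-\bar{\mathcal M}$ has a bounded inverse,

$$\mathcal U\simeq\Lambda^{-1/2}(I-\bar{\mathcal M})^{-1}\Lambda^{-1/2}.\tag{8}$$

*Step 3 (observed quantities).* Let $\hat D_v$ be the observed degree, $\hat\Lambda=I+\epsilon^2\hat D$, and $\omega_v=|\hat D_v-\mathcal D_v|/d$. By (F1), $\hat D_v$ is a sum of independent Bernoulli variables with means $(1+o(1))p_{vw}$. Hence $\mathbb E\omega_v^2=o(1)$. Also,

$$|\hat\Lambda_v^{-1/2}-\Lambda_v^{-1/2}|\le\min(1,\omega_v),\qquad\hat D_v\min(1,\omega_v^2)\le Cd\,\omega_v^2.$$

Let $\mathcal R$ be the symmetric adjacency matrix of $R$. Since $\mathbb E(R_e-A_e)^2\le Cp_e^2$, we have $\|\epsilon(\mathcal R-\mathcal S_1)\|^2\le Cd=o(n)$. Together with the last display, this gives $\epsilon\hat\Lambda^{-1/2}\mathcal R\hat\Lambda^{-1/2}\simeq\mathcal M$.

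A Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm. Every factor in Eq. (8) has bounded operator norm, so each may be replaced by its observed version. The user–item block of the right side then becomes $G_k$, because $y/(1-y^2)$ is the odd part of $1/(1-y)$. The same block of $\mathcal U$ is $\epsilon S_1+T_k$.

Finally, $G_k$ has bounded operator norm and $\epsilon\mathcal S_1\simeq\Lambda^{1/2}\bar{\mathcal M}\Lambda^{1/2}$. This gives the second claim. □

### A.5 OPTIMALITY AND THE RANK BOUND

*Proof of Theorem 1.* Summing Lemma 5 with weights $\epsilon_k$ gives

$$\Big\|\hat B-T^*-\sum_k\epsilon_k^2S_1\Big\|=o(ns).$$

On unobserved pairs $S_1(u,i)=-p_{ui}$, so $\sum_k\epsilon_k^2\|S_1^\circ\|\le r=o(ns)$. Lemma 4 now yields $\|(\mathbb E[W\mid N]-1-\hat B)^\circ\|=o(ns)$. Both $\hat B$ and the set of unobserved pairs are functions of $R$. Conditional Jensen therefore gives $\|(B-\hat B)^\circ\|=o(ns)$.

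By Lemma 2(b), $\|T^*-T^{*\circ}\|=o(ns)$. Hence $\|B^\circ-T^*\|=o(ns)$. Lemma 2(a) and Eq. (6) give the stated formula for $\|B^\circ\|^2$, which is of order $n^2s^2$ by (A2).

For the ranking claim, conditioning on $R$ shows that

$$\sup_T\operatorname{Gain}(T)=\mathbb E\sum_u\sum_{i,i'\text{ unobserved}}|B_{ui}-B_{ui'}|.$$

Since $|x|-x\operatorname{sgn}y\le2|x-y|$, the score $\hat B$ loses at most $4n\sqrt{mn}\,\|(\hat B-B)^\circ\|=o(n^3s)$. It remains to bound the supremum below by $c_0n^3s$.

By Cauchy–Schwarz, replacing $B$ by $T^*$ and then including observed pairs changes the supremum by $o(n^3s)$. For $i\ne i'$, put $\Delta=T^*_{ui}-T^*_{ui'}$ and $Y=\sqrt{n/d^3}\,S_3(u,i)$. Lemma 2(a) gives $\|\Delta\|_2\le Cs$ and $\mathbb E[T^*_{ui}Y]\ge c_0s$. Lemma 1(a), with three vertices fixed, gives $\mathbb E[T^*_{ui'}Y]=o(s)$.

When $d\ge n^{1/3}$, Lemma 2(b) gives $\mathbb EY^4\le C$. Splitting at $|Y|=M$,

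$$c_0s/2\le\mathbb E[\Delta Y]\le M\,\mathbb E|\Delta|+Cs/M.$$

A large constant $M$ shows that $\mathbb E|\Delta|$ is at least a constant multiple of $s$. Sum over $u,i,i'$. □

*Proof of Theorem 2.* By Lemma 5 and the preceding proof, $B^\circ$ is within $o(ns)$ of $B'=\sum_k\epsilon_kT_k'$, and $\|B'\|_{\mathrm{op}}\le Cs\sqrt n$. A matrix of rank $K$ has nuclear norm at most $\sqrt K$ times its Frobenius norm. Thus

$$|\langle T^\circ,B^\circ\rangle|=|\langle T,B^\circ\rangle|\le\|T\|\big(Cs\sqrt{nK}+o(ns)\big).$$

Square this bound and use $\|B^\circ\|\asymp ns$. □

### A.6 THE EFFICIENCY FORMULA

*Proof of Theorem 3.* Put $\rho=\sqrt{m/n}$, $X=S_1/\sqrt d$, $X_j=d^{-(2j-1)/2}S_{2j-1}$ and $X_0=0$. The entries of $\mathcal D$ are $d/\rho$ for users and $d\rho$ for items.

All normalized trace moments of the rescaled path matrices are bounded by Lemma 2(c). Hölder's inequality therefore lets us multiply relations $\simeq$ between them by $X$ or $X^\top$. Applying Eq. (5) twice gives

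$$XX^\top X_j\simeq X_{j+1}+(\rho+\rho^{-1})X_j+X_{j-1}.$$

This is the Chebyshev recursion, so

$$X_j\simeq U_{j-1}\big(\tfrac12(XX^\top-\rho-\rho^{-1})\big)X.$$

Give each singular value $\sigma$ of $X$ the mass $\sigma^2/\sqrt{mn}$, placed at $(\sigma^2-\rho-\rho^{-1})/2$, and take expectations. By Lemma 2(a), the integral of $U_{j-1}$ against this measure tends to $\mathbf 1_{j=1}$. Its moments thus converge to those of $Z$.

As in Step 3 of Lemma 5, $\hat X=L\sqrt{(pn+\tau)(pm+\tau')/d}$ satisfies $\hat X\simeq X$. For $\hat X$, the location above is exactly the coordinate $z$ of Section 5.1. A smooth, compactly supported $h$ defines a Lipschitz filter, so its outputs on $X$ and $\hat X$ are equivalent under $\simeq$. The weighted measure of $\hat X$ has total mass tending to one, and so it also converges weakly to the law of $Z$.

Rescale $T_h$ by the same constant as $L$, which does not change its efficiency. Approximate $h$ in $L^2$ of the semicircle law, first by a smooth compactly supported function and then by a polynomial. With $c_j=\mathbb E[h(Z)U_{j-1}(Z)]$, this gives

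$$\lim_{J\to\infty}\limsup_n\ n^{-1}\Big\|T_h-\sum_{j=1}^Jc_jX_j\Big\|^2=0.$$

We have $X_1^\circ\simeq0$, while Lemma 2(b) gives $X_j^\circ\simeq X_j$ for $j\ge2$. The $X_j$ are asymptotically orthogonal, with squared norms $(1+o(1))\sqrt{mn}$. By Appendix A.5, $B^\circ$ equals $T^*=d^{-1/2}\sum_{j=2}^{(\ell_n+1)/2}\mu_jX_j$ up to a vanishing relative error. Hence

$$\operatorname{eff}(T_h)=\frac{(\sum_{j\ge2}c_j\mu_j)^2}{\sum_{j\ge2}c_j^2\ \sum_{j\ge2}\mu_j^2}+o(1).$$

The $U_j$ are orthonormal for the law of $Z$. By Eq. (3), the ratio is the claimed squared correlation. □

### A.7 THE CUTOFF WINDOW

*Proof of Theorem 4.* The function $h_*$ is smooth, strictly increasing and convex on $[-1,1]$. For the function $h$ describing a cutoff filter, put

$$\mathcal E_0=\operatorname{Corr}^2(h(Z),Z),\qquad\Psi=\frac{\operatorname{Cov}(h(Z),h_*(Z))}{\operatorname{Cov}(h(Z),Z)}.$$

Then $\mathcal E$ is a constant multiple of $\mathcal E_0\Psi^2$. For each family we prove two properties:

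1. $\Psi$ is an average of $h_*'$ and is nondecreasing in the cutoff.
2. $\mathcal E_0$ vanishes at both ends of the bulk and has a unique maximizer.

It follows that $\mathcal E$ vanishes at the edge, and that no maximizer of $\mathcal E$ lies below the maximizer of $\mathcal E_0$. As $\max_kq_k\to0$, we have $h_*'/(2\mu_2)\to1$ uniformly, which gives sharpness.

*(a) Truncated SVD.* Here $h=\mathbf 1_{(z,\infty)}$ with $z=z(\kappa b)$. Let $F$ be the distribution function of $Z$. For smooth $f$,

$$\operatorname{Cov}(h(Z),f(Z))=\int\mathcal K(z,y)f'(y)\,dy,\qquad\mathcal K(z,y)=F(z\wedge y)\big(1-F(z\vee y)\big).$$

For $z<z'$, the ratio $\mathcal K(z',y)/\mathcal K(z,y)$ is nondecreasing in $y$. Since $h_*'$ is increasing, property 1 follows.

Direct integration gives

$$\mathcal E_0=\frac{64}{9\pi^2}\cdot\frac{(1-z^2)^3}{4F(z)(1-F(z))},$$

which vanishes as $z\to\pm1$. The even function $\psi=4F(1-F)-(1-z^2)^3$ vanishes at $0$ and $1$, and

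$$\psi'(z)=z(1-z^2)^2\Big[6-\frac{32}{\pi^2}\int_0^1\frac{\sqrt{1-z^2y^2}}{(1-z^2)^{3/2}}\,dy\Big].$$

The bracket is positive at zero and strictly decreasing on $(0,1)$. Thus $\psi>0$ on $(0,1)$, and $\mathcal E_0$ is uniquely maximized at $z=0$. This corresponds to $\kappa=\kappa_\beta$.

*(b) The CalibCF response.* Put $t=\kappa^2$ and $V=(1+Z)/2$, which has density $\frac8\pi\sqrt{v(1-v)}$. Then $h(Z)=\sqrt{(1-t/V)_+}$. Multiplying the density by this function gives $\frac8\pi\sqrt{(v-t)(1-v)}$ on $[t,1]$, a rescaled semicircle of mass $(1-t)^2$. Therefore

$$\begin{aligned}\operatorname{Cov}(h(Z),f(Z))&=(1-t)^2\,\mathbb E\big[f(Z+t(1-Z))-f(Z)\big],\\ \operatorname{Var}h(Z)&=J(t)-(1-t)^4,\end{aligned}\tag{9}$$

where

$$J(t)=\frac8\pi\int_t^1(v-t)\sqrt{\frac{1-v}v}\,dv=\frac2\pi\Big[(1-4\kappa^2)\arccos\kappa+\kappa(1+2\kappa^2)\sqrt{1-\kappa^2}\Big].$$

Thus $\Psi=t^{-1}\mathbb E[h_*(Z+t(1-Z))-h_*(Z)]$, and convexity gives property 1. Also,

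$$\mathcal E_0=\frac{4t^2(1-t)^4}{J(t)-(1-t)^4}.$$

The denominator has order $t^{3/2}$ at zero and $(1-t)^{5/2}$ at one, so $\mathcal E_0$ vanishes at both ends.

We claim that $\mathcal E_0$ takes each positive value at most twice. Each level set is the zero set in $(0,1)$ of $\Phi(t)=J(t)-(1-t)^4(1+ct^2)$ for some constant $c$. Both $\Phi$ and $\Phi'$ vanish at $0$ and $1$. By Rolle's theorem, three interior zeros of $\Phi$ would give five interior zeros of $\Phi''$.

However, $\Phi''/(1-t)^2$ equals $\frac8\pi t^{-1/2}(1-t)^{-3/2}$ minus a quadratic. Its fourth derivative is positive, because

$$t^{-1/2}(1-t)^{-3/2}=\frac2\pi\int_0^\infty\frac{\sqrt y\,dy}{(t+y(1-t))^2}.$$

It therefore has at most four zeros, which proves the claim.

Hence $\mathcal E_0$ is strictly unimodal. Its values at $\kappa=0.60,\ 0.62,\ 0.64$ are $0.8868,\ 0.8894,\ 0.8874$ to four decimals, so its maximizer $\kappa_0$ lies in $(0.60,0.64)$. □

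### A.8 ESTIMATING THE POWER SUMS

*Proof of Proposition 5.* The statistic $d^j\hat\mu_j$ sums $\prod_eA_e$ over cycles of length $2j$ with a marked edge. The expansion in Lemma 1 shows that each cycle has mean

$$\prod_ep_e\cdot\Big(\prod_k(1+\epsilon_k^{2j})-1\Big)=(1+o(1))\,d^{-j}\mu_j\prod_ep_e.$$

The products $\prod_ep_e$ sum to $(1+o(1))d^{2j}$. Hence $\mathbb E\hat\mu_j=(1+o(1))\mu_j$.

Vertex-disjoint cycles are independent. Two intersecting cycles form a connected graph with $c\ge1$, and their means are nonnegative. Lemma 1(a) therefore gives $\operatorname{Var}\hat\mu_j\le Cr$. By (A2) and Jensen's inequality, $\mu_j\ge\delta^{j/2}r$. Chebyshev's inequality completes the proof. □
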